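\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[top=1in,bottom=0.9in,left=0.9in,right=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Clique hypothesis}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\lp}{\mathrm{LP}_\Omega}
\newcommand{\dpo}{\mathrm{DP}_\Omega}
\newcommand{\risk}{\mathrm{Risk}_f}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{Dynamic Programming Is Complete for High-Precision\\
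Structured Risk and Separable Smoothing,\\
Assuming Clique Is Hard for Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum-product recursion averages an exponential of the path score over all
paths of a directed acyclic graph. By linearity, it also handles short sums of
exponentials. We prove a conditional converse. Call a problem tractable if
polynomial-size circuits solve it with exponentially small error, and assume
that the circuit exponent of $k$-Clique is unbounded, which follows from the
non-uniform exponential time hypothesis. Let $f$ be any cost of polynomial
growth that depends on a fixed number of additive path statistics. We show that
the expectation of $f$ is tractable if and only if $f$ can be approximated to
$n$ bits, on $n$-bit inputs, by $n^{O(1)}$ complex exponentials. We then classify
the globally smoothed maximum over paths, for every separable strongly convex
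regularizer with a tractable scalar conjugate, whether sparse or dense, smooth
or not. Its value and its gradient are tractable exactly when one scheme
applies: list polynomially many best paths, and treat the others by polynomially
many sum-product passes at complex temperatures. Both results rest on a
reduction that turns any function with too many frequencies into a detector of
cliques.
\end{abstract}

\section{Introduction}

Structured prediction requires sums over exponentially many sequences or
alignments. These are usually the paths of a directed acyclic graph (DAG), and
the sums are computed by dynamic programming (DP). The recursion applies when
the summand factorizes along the path, as in conditional random fields (CRFs)
\citep{lafferty}. Two basic quantities do not factorize. One is the
\emph{risk}, the expected value of a non-linear cost under a path distribution
\citep{smith}. The other is the \emph{globally smoothed maximum} $\lp$, which
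regularizes the distribution over whole paths with a convex function $\Omega$.

\citet{mensch} describe $\lp$ as intractable in general, without a hardness
proof, and replace it with a locally smoothed recursion $\dpo$. They show that,
among separable regularizers, the two agree only for the Shannon entropy.
Related uniqueness results hold for permutation-equivariant knapsack layers
\citep{vivier} and for statistics of the return in Markov decision processes
\citep{rowland,marthe}. Each of them says when a recursion of a prescribed form
is correct. They leave open whether some other algorithm could handle other
costs or other regularizers. We answer this question in the high-precision,
non-uniform model of \S\ref{sec:model}, assuming that cliques are hard to detect.
Our contributions are as follows.

1) We characterize the costs whose risk is tractable, among all functions of
polynomial growth of a fixed number of additive statistics. They are the costs
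that are close to short sums of exponentials. Hence, if any method computes the
risk efficiently, even just for sums of independent variables, then sum-product
computes it efficiently on every DAG (\S\ref{sec:risk}). The reduction behind
this result makes no structural assumption on the cost (\S\ref{sec:reduction}).

2) We characterize the regularizers for which $\lp$ is tractable, among all
separable strongly convex ones with a tractable scalar conjugate. The value and
the gradient are tractable together, and a combination of best-path enumeration
and sum-product covers every tractable case (\S\ref{sec:smoothing}).

3) We apply the two criteria to examples (\S\ref{sec:examples}). They show that
tractability is not a smoothness property. A regularizer whose link function is
nowhere twice differentiable on its tail can be tractable, while a softmax with a
piecewise-linear exponential is not.

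\paragraph{Notation.}
We write $[m] \triangleq \{1,\dots,m\}$, $\TT \triangleq \RR/\ZZ$ and
$\zeta(t) \triangleq \ee^{2\pi\ii t}$. The norm $\|\cdot\|$ on $\RR^d$ is the
sup norm, and $B(u,r)$ is the closed ball for this norm. The set of $n$-bit
numbers is $\DD_n \triangleq 2^{-n}\ZZ \cap [-2^n,2^n]$. A DAG has one start node
and one end node, and may have parallel edges. Its set of start-to-end paths is
$\cY$. A \emph{chain} is a DAG whose nodes lie on a line, with edges only between
consecutive nodes.

\section{Tractability and sum-product passes}
\label{sec:model}

We first fix the model of computation. The quantities we study are generally
irrational, even for CRFs. We therefore ask for a cost that is polynomial in the
input length and in the number of correct digits.

\begin{definition}[Tractable problems]
An instance of size $n$ has at most $n$ edges, and all its numbers lie in
$\DD_n$. A problem is tractable if Boolean circuits of size $n^{O(1)}$ solve its
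instances of size $n$ with additive error at most $2^{-n}$.
\end{definition}

An instance of size $n$ also has every larger size, so more digits can be
obtained by padding. Polynomial-size circuits are equivalent to polynomial-time
algorithms that read a precomputed table depending only on $n$. In our
algorithms, the table stores an expansion of the cost or of the regularizer.
Our hardness results use the following assumption.

\begin{hypothesis}
For every $a$ there is a $k$ such that, for all large $n$, no circuit of size
$n^a$ decides whether an $n$-vertex graph contains a $k$-clique.
\end{hypothesis}

This is a non-uniform form of $\mathrm{FPT} \neq \mathrm{W}[1]$. By the standard
reduction from 3-SAT \citep{ipz,chen}, it holds if, for some $\delta>0$, 3-SAT on
$N$ variables requires circuits of size $2^{\delta N}$ for all large $N$.

\paragraph{Sum-product passes.}
Given a complex number $z_e$ on each edge, one can compute
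$\sum_{\Y \in \cY} \prod_{e \in \Y} z_e$ by visiting the nodes in topological
order. We call this a \emph{pass}. When $|z_e| \le 1$, all intermediate values
have modulus at most $2^n$, so polynomially many bits suffice. For edge weights
$\btheta$ and $z_e = \ee^{\beta\theta_e}$, a pass returns the partition function
of a CRF at inverse temperature $\beta \in \CC$.

\section{Completeness of dynamic programming}

We treat the risk first, then present the reduction, and finally apply it to
smoothed maxima.

\subsection{Risk under a random walk}
\label{sec:risk}

Fix a dimension $d$ and a cost $f \colon \RR^d \to \RR$. Fix also a feature
range, either $R_n = n$ or $R_n = 2^n$, and let
$X_n \triangleq \DD_n^d \cap B(0,R_n)$. An instance consists of a DAG, a feature
vector $\phi_e \in X_n$ for each edge, and the transition probabilities of a
random walk from start to end. CRFs and the path distributions induced by $\dpo$
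are such walks. For the random path $\Y$, we wish to compute
\[
\risk \triangleq \EE\, f\Big(\sum_{e \in \Y} \phi_e\Big).
\]
On a chain, this is the expectation of $f$ at a sum of independent random
vectors.

\begin{theorem}[Sum-product is complete for the risk]
\label{thm:risk}
Let $f \colon \RR^d \to \RR$ be any function with $|f(u)| \le A(1+\|u\|)^A$ for
some constant $A$. Under the clique hypothesis, the following are equivalent.
\begin{enumerate}[label=(\alph*),topsep=3pt,itemsep=1pt]
\item $\risk$ is tractable on all DAGs.
\item $\risk$ is tractable on chains.
\item There is an integer $c \ge 1$ such that, for every $n \ge 2$, there are
$\xi_j \in \RR^d$ and $a_j \in \CC$, with $|a_j| \le 2^{n^c}$, satisfying
\[
\Big| f(u) - \sum_{j=1}^{n^c} a_j\, \zeta(\langle \xi_j, u\rangle) \Big| \le 2^{-n}
\qquad \forall\, u \in X_n .
\]
\end{enumerate}
The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (b) are unconditional. Under
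(c), the risk is computed by a linear combination of $n^{O(1)}$ passes.
\end{theorem}

The proof is in \S\ref{app:risk}. The implication (c) $\Rightarrow$ (a) is the
classical method of characteristic functions. In particular, \citet{lideshpande}
expand utilities into short exponential sums to solve stochastic combinatorial
problems. Our contribution is the converse. Hardness was known for particular
costs: the tail probability of a sum of independent variables is \#P-hard
\citep{krt}. The results of \citet{rowland} and \citet{marthe} also single out
exponentials and polynomials, but they concern a fixed finite family of
statistics that obeys an exact Bellman equation. Theorem~\ref{thm:risk} covers
all algorithms, and its tractable class is much larger.

\subsection{From an algorithm to an exponential sum}
\label{sec:reduction}

A hardness proof normally exploits a visible feature of the cost, such as a
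threshold or a kink. Here we only know that $f$ has no short expansion. We show
that this is enough, starting with functions on a finite group.

\paragraph{Tests.}
A \emph{filter} $\nu$ on an abelian group is a list of at most $n^{15}$ pairs
$(x,\alpha)$, where $x$ is a group element, $\alpha \in 2^{-n^4}\ZZ[\ii]$, and
$\sum |\alpha| \le n^{15}$. An \emph{$L$-test} is a tuple of $L$ filters. Its
value on a function $F$ is
\[
F[\nu_1,\dots,\nu_L] \triangleq
\sum_{(x_1,\alpha_1) \in \nu_1} \cdots \sum_{(x_L,\alpha_L) \in \nu_L}
\alpha_1 \cdots \alpha_L\, F(x_1+\dots+x_L).
\]
This is a risk on a chain, with complex weights in place of probabilities. For
$F$ on a finite abelian group, let $\dist_s(F)$ be the sup-norm distance from $F$
to the linear combinations of at most $s$ characters.

\begin{proposition}[Many frequencies detect cliques]
\label{prop:core}
There is an absolute constant $a_0$ with the following property. Fix $d \ge 1$
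and $k \ge 2$, let $n$ be large enough, and set
\[
L \triangleq \tbinom{k}{2} + k + d + 2, \qquad s \triangleq (2n)^{k+d}.
\]
Let $M \le 2^{3n}$ be a power of two, and let $F \colon (\ZZ/M\ZZ)^d \to \CC$
satisfy $|F| \le 1$ and $\dist_s(F) > 2^{-n^2}$. Then $k$-Clique on $n$ vertices
is decided by a circuit of size $n^{a_0}$ that queries the values of $n^3$
$L$-tests on $F$, each with error at most $2^{-n^3}$.
\end{proposition}

The proof, given in \S\ref{app:core}, has three steps. First, we restrict $F$ to
the smallest coset, along a chain of subgroups, on which it stops being
$s$-sparse. On that coset it is still $4s$-sparse, with a much smaller error.
This separates signal from noise, although the spectrum of $F$ itself need not
have any gap. Second, we hash each frequency to a $k$-tuple of vertices, and
build filters that remove the frequency unless its tuple is a clique. Third, we
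use random signs on a small-bias set to keep the surviving frequencies from
cancelling.

Several tools are borrowed. Hashing frequencies into buckets is standard in
sparse Fourier algorithms and in sparsity testing \citep{gopalan,hikp}. Small-bias
sets are obtained as in \citet{alon}, and the randomness is fixed as in
\citet{adleman}. The plan of extracting a hard problem from an oracle for a linear
combination is in the spirit of \citet{cdm}.

The next statement transfers the result to a box of $\RR^d$. It needs a circuit
only on a slightly larger box, which will be essential in
\S\ref{sec:smoothing}.

\begin{proposition}[Local expansions from local circuits]
\label{prop:local}
Assume the clique hypothesis. For all $d$ and $a$ there are integers $L$,
$\kappa$ and $n_0$ such that the following holds for $n \ge n_0$. Let
$u_0 \in \DD_{2n}^d$ and $2^{-n} \le r \le 2^{n+1}$, and let
$h \colon 2^{-n}\ZZ^d \to \RR$ satisfy $|h| \le 1$ on $B(u_0,8Lr)$. Call an
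$L$-test local if its points have norm at most $\|u_0\|+8Lr$ and all its sums
$x_1+\dots+x_L$ lie in $B(u_0,8Lr)$. Suppose that a circuit of size $n^a$
evaluates all local $L$-tests on $h$ with error at most $2^{-n^4}$. Then there
are $|a_j| \le 2$ and $\xi_j \in [0,2^n)^d$ such that
\[
\Big| h(u) - \sum_{j=1}^{n^\kappa} a_j\, \zeta(\langle \xi_j,u\rangle)\Big|
\le 2^{1-n^2}
\qquad \forall\, u \in 2^{-n}\ZZ^d \cap B(u_0,r).
\]
\end{proposition}

The proof is in \S\ref{app:local}.

\subsection{Globally smoothed layers}
\label{sec:smoothing}

Given edge weights $\btheta$, let $s_{\Y} \triangleq \sum_{e \in \Y}\theta_e$ be
the score of a path. Following \citet{mensch}, the globally smoothed maximum is
\[
\lp(\btheta) \triangleq \max_{\bm q}\;
\sum_{\Y \in \cY} q_{\Y} s_{\Y} - \Omega(\bm q),
\qquad \Omega(\bm q) \triangleq \sum_{\Y \in \cY} \omega(q_{\Y}),
\]
where $\bm q$ ranges over the distributions on $\cY$. The gradient
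$\nabla\lp(\btheta)$ is the vector of edge marginals of the optimal $\bm q$.

\begin{definition}[Admissible regularizers]
A function $\omega \colon [0,1] \to \RR$ is admissible if it is continuous,
$\gamma$-strongly convex for some $\gamma>0$, satisfies $\omega(0)=0$, and if
evaluating $\omega^*(u) \triangleq \max_{q \in [0,1]} qu-\omega(q)$ is tractable.
Its link function is $g \triangleq (\omega^*)'$.
\end{definition}

\begin{lemma}[Properties of the link]
\label{lem:link}
Let $\omega$ be admissible and $C \triangleq \max|\omega|$.
\begin{enumerate}[topsep=3pt,itemsep=1pt]
\item The link $g \colon \RR \to [0,1]$ is non-decreasing and
$1/\gamma$-Lipschitz. For $u>0$, we have $g(-u) \le C/u$ and $1-g(u) \le 2C/u$.
\item If $|\cY| \ge 2$, there is a threshold, meaning a number $\tau$ with
$\sum_{\Y} g(s_{\Y}-\tau)=1$, such that
$|\tau| \le \max_{\Y}|s_{\Y}| + 2C|\cY|$.
\item For any threshold $\tau$, the optimal distribution is
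$q_{\Y} = g(s_{\Y}-\tau)$. Moreover, $\tau$ minimizes the convex function
$\Psi(\tau) \triangleq \tau + \sum_{\Y}\omega^*(s_{\Y}-\tau)$, and
$\lp(\btheta) = \min\Psi$.
\end{enumerate}
\end{lemma}

These facts are standard, and we recall their proof in \S\ref{app:link}. They
express $\lp$ through a sum over paths, but Theorem~\ref{thm:risk} does not apply
directly. The threshold adjusts itself so that at most $1/q$ paths have
probability $q$ or more. The behavior of $g$ at large probabilities can therefore
be handled by enumeration. What matters is its behavior on the \emph{tail}
\[
T_{n,c} \triangleq \{u \in \DD_n \colon g(u) \le n^{-c}\}.
\]

\begin{theorem}[Best paths and sum-product are complete for separable smoothing]
\label{thm:smooth}
Let $\omega$ be admissible. Under the clique hypothesis, the following are
equivalent.
\begin{enumerate}[label=(\alph*),topsep=3pt,itemsep=1pt]
\item The value $\lp$ is tractable.
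\item The gradient $\nabla\lp$ is tractable.
\item There is an integer $c \ge 1$ such that, for every $n \ge 2$ with
$T_{n,c} \neq \emptyset$, there are $a_j,\beta_j \in \CC$, with
$\mathrm{Re}\,\beta_j \ge 0$ and $|a_j|,|\beta_j| \le 2^{n^c}$, satisfying
\[
\Big| g(u) - \sum_{j=1}^{n^c} a_j\, \ee^{\beta_j (u - b)} \Big| \le 2^{-n}
\qquad \forall\, u \in T_{n,c},
\quad\text{where } b \triangleq \max T_{n,c}.
\]
\end{enumerate}
The implications (c) $\Rightarrow$ (a) $\Rightarrow$ (b) are unconditional. Under
(c), $\lp$ is computed by listing the $n^{O(1)}$ best paths, running $n^{O(1)}$
passes over the remaining paths, and searching for the scalar $\tau$.
\end{theorem}

The algorithm is derived in \S\ref{app:algo} and the converse is proved in
\S\ref{app:converse}. Each half of the algorithm is familiar. A single pass is
CRF inference. Truncation to the best paths is used for sparse inference by
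\citet{pillutla} and \citet{correia}, and is exact when the support is small. The
theorem says that, up to polynomial overhead, no third technique is ever needed.

\paragraph{Summary.}
Under the clique hypothesis, both computational questions reduce to a question
of approximation theory about a single function. For the risk, this function is
the cost. For the smoothed maximum, it is the tail of the link.

\section{Examples of costs and regularizers}
\label{sec:examples}

We now apply the two criteria. All claims of tractability in this section are
unconditional, and all claims of intractability assume the clique hypothesis.
They are verified in \S\ref{app:examples}.

\subsection{Costs}

Take $d=1$ and $R_n=n$. The risk is tractable whenever $f$ extends
holomorphically, with polynomial growth, to a strip around the real axis. This
covers the logistic loss $\log(1+\ee^u)$ and the Gaussian $\ee^{-u^2}$. It also
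covers polynomials, which are traditionally handled by expectation semirings
\citep{lieisner}. The hinge $\max(u,0)$ and the indicator of $u>0$ fail the
criterion, in agreement with \citet{krt}.

\subsection{Regularizers}

It is convenient to specify a regularizer by its link. If $g$ is non-decreasing,
Lipschitz, integrable at $-\infty$ and eventually equal to $1$, then the conjugate
of $u \mapsto \int_{-\infty}^u g$ is continuous and strongly convex on $[0,1]$,
and vanishes at $0$. All regularizers in Table~\ref{tab:examples} are admissible.

\begin{table}[ht]
\centering
\caption{Tractability of $\lp$. Each link is capped at $1$. Negative entries
assume the clique hypothesis.}
\label{tab:examples}
\medskip
\begin{tabular}{llcc}
\toprule
Regularizer & Link $g(u)$ & Sparse & Tractable \\
\midrule
Shannon & $\ee^u$ & no & yes \\
Tsallis, $0<\alpha<1$ & $(-u)^{-1/(1-\alpha)}$ for $u \le -1$ & no & yes \\
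Tsallis, $1<\alpha\le 2$ & $\max(u,0)^{1/(\alpha-1)}$ & yes & no \\
Flat threshold & $\ee^{1-1/u}$ for $u>0$, and $0$ otherwise & yes & yes \\
Interpolated softmax & linear interpolation of $2^u$ at the integers & no & no \\
Lacunary softmax & $\ee^u\big(1+\frac1{10}\sum_{j\ge1}4^{-j}\cos(3^j u)\big)$ & no & yes \\
\bottomrule
\end{tabular}
\end{table}

The case $\alpha=2$ is the squared $\ell_2$ regularizer of \citet{mensch}, whose
global version is called structured sparsemax by \citet{blondel}. It is indeed
intractable, but sparsity is not the cause. The flat threshold is tractable, and
it gives probability exactly zero to every path that scores at least $1$ below
the best one.

The last two rows show why a criterion based on smoothness or on decay cannot be
complete. The interpolated link stays within $7\%$ of $2^u$ for $u \le 0$ and is
analytic away from the integers, yet it is intractable. The lacunary link is
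nowhere twice differentiable below its cap, yet it is tractable.

\section{Conclusion}

Assuming that cliques are hard for circuits, we showed that dynamic programming
accounts for every tractable case of two problems: the risk of a polynomially
bounded cost of finitely many additive statistics, and the maximum over paths
smoothed by an admissible separable regularizer. The Shannon entropy is not the
only tractable regularizer. It is, however, the building block of all the others,
once complex temperatures and a list of best paths are allowed.

The classification concerns exponentially small errors. With a cost polynomial
in $1/\varepsilon$, more problems become feasible, such as approximating tail
probabilities \citep{lishi}. The exponents in our reductions are large, and the
converse proves that an expansion exists without finding it. Non-separable
regularizers, such as that of SparseMAP \citep{niculae}, and costs of a growing
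number of statistics remain to be classified.

\begin{thebibliography}{99}
\small
\bibitem[Adleman(1978)]{adleman}
L.~Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.
\bibitem[Alon and Roichman(1994)]{alon}
N.~Alon and Y.~Roichman. Random Cayley graphs and expanders.
\emph{Random Structures \& Algorithms}, 1994.
\bibitem[Beylkin and Monz\'on(2010)]{beylkin}
G.~Beylkin and L.~Monz\'on. Approximation by exponential sums revisited.
\emph{Applied and Computational Harmonic Analysis}, 2010.
\bibitem[Blondel et~al.(2020)]{blondel}
M.~Blondel, A.~Martins, and V.~Niculae. Learning with Fenchel-Young losses.
\emph{JMLR}, 2020.
\bibitem[Chen et~al.(2006)]{chen}
J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via
parameterized complexity. \emph{JCSS}, 2006.
\bibitem[Correia et~al.(2020)]{correia}
G.~Correia, V.~Niculae, W.~Aziz, and A.~Martins. Efficient marginalization of
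discrete and structured latent variables via sparsity. \emph{NeurIPS}, 2020.
\bibitem[Curticapean et~al.(2017)]{cdm}
R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting
small subgraphs. \emph{STOC}, 2017.
\bibitem[Eppstein(1998)]{eppstein}
D.~Eppstein. Finding the $k$ shortest paths. \emph{SIAM J. Computing}, 1998.
\bibitem[Gopalan et~al.(2011)]{gopalan}
P.~Gopalan, R.~O'Donnell, R.~Servedio, A.~Shpilka, and K.~Wimmer. Testing Fourier
dimensionality and sparsity. \emph{SIAM J. Computing}, 2011.
\bibitem[Hardy(1916)]{hardy}
G.~H. Hardy. Weierstrass's non-differentiable function. \emph{Trans. AMS}, 1916.
\bibitem[Hassanieh et~al.(2012)]{hikp}
H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price. Nearly optimal sparse Fourier
transform. \emph{STOC}, 2012.
\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential
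complexity? \emph{JCSS}, 2001.
\bibitem[Kleinberg et~al.(2000)]{krt}
J.~Kleinberg, Y.~Rabani, and \'E.~Tardos. Allocating bandwidth for bursty
connections. \emph{SIAM J. Computing}, 2000.
\bibitem[Lafferty et~al.(2001)]{lafferty}
J.~Lafferty, A.~McCallum, and F.~Pereira. Conditional random fields:
probabilistic models for segmenting and labeling sequence data. \emph{ICML}, 2001.
\bibitem[Li and Deshpande(2011)]{lideshpande}
J.~Li and A.~Deshpande. Maximizing expected utility for stochastic combinatorial
optimization problems. \emph{FOCS}, 2011.
\bibitem[Li and Eisner(2009)]{lieisner}
Z.~Li and J.~Eisner. First- and second-order expectation semirings with
applications to minimum-risk training on translation forests. \emph{EMNLP}, 2009.
\bibitem[Li and Shi(2013)]{lishi}
J.~Li and T.~Shi. A fully polynomial-time approximation scheme for approximating
a sum of random variables. arXiv:1303.6071, 2013.
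\bibitem[Marthe et~al.(2023)]{marthe}
A.~Marthe, A.~Garivier, and C.~Vernade. Beyond average return in Markov decision
processes. \emph{NeurIPS}, 2023.
\bibitem[Mensch and Blondel(2018)]{mensch}
A.~Mensch and M.~Blondel. Differentiable dynamic programming for structured
prediction and attention. \emph{ICML}, 2018.
\bibitem[Niculae et~al.(2018)]{niculae}
V.~Niculae, A.~Martins, M.~Blondel, and C.~Cardie. SparseMAP: differentiable
sparse structured inference. \emph{ICML}, 2018.
\bibitem[Pillutla et~al.(2018)]{pillutla}
K.~Pillutla, V.~Roulet, S.~Kakade, and Z.~Harchaoui. A smoother way to train
structured prediction models. \emph{NeurIPS}, 2018.
\bibitem[Rodino(1993)]{rodino}
L.~Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces}. World
Scientific, 1993.
\bibitem[Rowland et~al.(2019)]{rowland}
M.~Rowland, R.~Dadashi, S.~Kumar, R.~Munos, M.~Bellemare, and W.~Dabney.
Statistics and samples in distributional reinforcement learning. \emph{ICML}, 2019.
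\bibitem[Smith and Eisner(2006)]{smith}
D.~Smith and J.~Eisner. Minimum risk annealing for training log-linear models.
\emph{COLING/ACL}, 2006.
\bibitem[Trefethen(2013)]{trefethen}
L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Vivier-Ardisson et~al.(2026)]{vivier}
G.~Vivier-Ardisson, M.~Sander, A.~Parmentier, and M.~Blondel. Differentiable
knapsack and top-$k$ operators via dynamic programming. arXiv:2601.21775, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Huge\bf Appendix}\end{center}

\section{Proofs and detailed derivations}

Throughout, $n$ is large in terms of all fixed quantities, including $k$ and $L$.
We write $\poly(n)$ for a polynomial whose \emph{degree does not depend on $k$ or
$L$}. Constant factors that depend on $k$ or $L$ are absorbed by one more factor
of $n$. We write $n^{O_L(1)}$ when the degree may depend on $L$. Circuit sizes
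will always be of the first kind, and error amplification factors may be of the
second.

Real and imaginary parts of filter coefficients are rounded toward zero to
multiples of $2^{-n^4}$. On a function bounded by $1$, this changes the value of
an $L$-test by at most $2Ln^{15L}2^{-n^4}$.

\subsection{Proof of Proposition~\ref{prop:core} (many frequencies detect cliques)}
\label{app:core}

We use two elementary lemmas.

\begin{lemma}[Windows]
\label{lem:window}
Let $I \subset \TT$ be an arc, $0<\delta\le 1/2$, $D \ge 1$ an integer and
$\varepsilon \triangleq (2D+1)\ee^{-4D\delta^2}$. There is a trigonometric
polynomial $W \colon \TT \to [0,1]$ of degree at most $D$ such that
$W \ge 1-\varepsilon$ on $I$, and $W \le \varepsilon$ at distance at least
$2\delta$ from $I$. Its coefficients have modulus at most $1$.
\end{lemma}

\begin{proof}
The integral of $\cos^{2D}(\pi t)$ over $\TT$ is
$\binom{2D}{D}4^{-D} \ge 1/(2D+1)$. For $\delta \le |t| \le 1/2$, we have
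$\cos^2(\pi t) \le 1-4\delta^2$. The probability density proportional to
$\cos^{2D}(\pi t)$ thus has mass at most $\varepsilon$ outside
$(-\delta,\delta)$. Let $W$ be its convolution with the indicator of the
$\delta$-neighborhood of $I$.
\end{proof}

\begin{lemma}[Random signs]
\label{lem:signs}
Let $Q \colon [m]^K \to \CC$, and let $\sigma_{l,i}$, for $l \in [K]$ and
$i \in [m]$, be independent uniform signs. With probability at least $2^{-K}$,
\[
\Big|\sum_{i_1,\dots,i_K} \sigma_{1,i_1}\cdots\sigma_{K,i_K}\,
Q(i_1,\dots,i_K)\Big| \ge \max|Q| .
\]
\end{lemma}

\begin{proof}
For all $y,z \in \CC$, one of $|y+z|$ and $|y-z|$ is at least $|z|$. Hence
summing out one index against random signs does not decrease the largest modulus
of an entry, with probability at least $1/2$. Repeat this $K$ times.
\end{proof}

\paragraph{A coset with a spectral gap.}
Choose subgroups
$\{0\} = H_0 \subset H_1 \subset \dots \subset H_J = (\ZZ/M\ZZ)^d$, each of index
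two in the next. Then $J \le 3dn$. Set
$\varepsilon_j \triangleq 2^{-n^2-n(J-j)}$. Let $j$ be the least index for which
there is an $x_0$ such that the function $G \triangleq F(x_0+\cdot)$ on $H_j$ has
$\dist_s(G) > \varepsilon_j$. The index $J$ qualifies by assumption, and the index
$0$ does not. Write $H \triangleq H_j$ and $\eta \triangleq \varepsilon_{j-1}$, so
that
\begin{equation}
\dist_s(G) > 2^n\eta, \qquad \eta \ge 2^{-(3d+1)n^2}.
\label{eq:gap}
\end{equation}
By minimality of $j$, on each of the two cosets of $H_{j-1}$ in $H$, the function
$G$ is within $\eta$ of a translated combination of $s$ characters of $H_{j-1}$.
These characters extend to $H$, and the indicator of either coset is a
combination of two characters of $H$. Therefore
\begin{equation}
\Big|G - \sum_{\chi \in S} c_\chi\,\chi\Big| \le \eta \quad\text{on } H,
\label{eq:sparse}
\end{equation}
for a set $S$ of at most $4s$ characters of $H$. Orthogonality gives
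$|c_\chi| \le 1+\eta \le 2$. Put
\[
\mu \triangleq \frac{2^n\eta}{8s}, \qquad
S_+ \triangleq \{\chi \in S \colon |c_\chi| \ge \mu\}.
\]
Removing the terms outside $S_+$ from \eqref{eq:sparse} leaves an error of at most
$\eta+4s\mu \le 2^n\eta$. By \eqref{eq:gap}, it follows that $|S_+|>s$.

The dual group of $H$ is an abelian $2$-group with at most $d$ generators. Its
elements of order at most $2n$ thus form a subgroup of size at most $(2n)^d$.
Picking elements of $S_+$ in distinct cosets of this subgroup, we obtain
$S' \subseteq S_+$ with $|S'|=(2n)^k$, such that $\chi'/\chi$ has order greater
than $2n$ for all distinct $\chi,\chi' \in S'$.

\paragraph{Hashing frequencies to tuples of vertices.}
For a vertex $v \in [n]$, let $I_v \subset \TT$ be the closed arc of length
$p \triangleq 1/(2n)$ centered at $v/n$. Let $I_v^+$ be the open arc of length
$1/n$ with the same center. The arcs $I_v^+$ are disjoint. Draw $x_1,\dots,x_k$
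uniformly in $H$ and $b_1,\dots,b_k$ uniformly in $\TT$, all independently. Define
$t_i(\chi) \in \TT$ by
\[
\zeta(t_i(\chi)) = \chi(x_i)\,\zeta(b_i).
\]
We claim that, for every tuple of vertices $(v_1,\dots,v_k)$,
\begin{equation}
\PP\big[\exists\,\chi \in S' \colon\; t_i(\chi) \in I_{v_i}\ \ \forall\, i \in [k]\big]
\ge 2^{-k-1}.
\label{eq:hit}
\end{equation}
Let $Z$ count such characters. Each $t_i(\chi)$ is uniform, so
$\EE Z = |S'|p^k = 1$. For distinct $\chi,\chi' \in S'$, the difference
$t_i(\chi')-t_i(\chi)$ depends only on $x_i$, and is independent of $t_i(\chi)$.
It is uniform on a subgroup of $\TT$ of order $o>2n$. Both points therefore lie in
$I_{v_i}$ with probability at most $p(p+1/o) \le 2p^2$. This gives
$\EE Z^2 \le 1+2^k$, and \eqref{eq:hit} follows from
$\PP[Z>0] \ge (\EE Z)^2/\EE Z^2$.

\paragraph{Filters that check adjacency.}
Apply Lemma~\ref{lem:window} to $I_v$, with $\delta=1/(8n)$ and $D=n^6$. The
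resulting window $W_v$ is at least $1-2^{-n^3}$ on $I_v$ and at most $2^{-n^3}$
outside $I_v^+$. Given a simple graph on $[n]$, define for $1 \le i<j \le k$
\[
P_{ij}(\chi) \triangleq \sum_{(v,w)\ \text{adjacent}}
W_v(t_i(\chi))\,W_w(t_j(\chi)),
\qquad P \triangleq \prod_{i<j} P_{ij}.
\]
For a filter $\nu$ on $H$, write
$\hat\nu(\chi) \triangleq \sum_{(x,\alpha)\in\nu}\alpha\chi(x)$. Expanding the
windows shows that $P_{ij} = \hat\nu_{ij}$ for a filter $\nu_{ij}$, before
rounding. Its points are $lx_i+l'x_j$ for $|l|,|l'| \le n^6$. Its coefficients are
linear in the adjacency matrix and have modulus at most $n^2$.

Since the arcs $I_v^+$ are disjoint, $0 \le P_{ij} \le 2$. Unless
$(t_i(\chi),t_j(\chi)) \in I_v^+ \times I_w^+$ for some adjacent $v$ and $w$, we
have $P_{ij}(\chi) \le n^2 2^{-n^3}$. This has two consequences.
\begin{itemize}[topsep=3pt,itemsep=1pt]
\item If the graph has no $k$-clique, then $P(\chi) \le 2^{k^2}n^2 2^{-n^3}$ for
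every $\chi$.
\item If it has one, then by \eqref{eq:hit}, with probability at least
$2^{-k-1}$, some $\chi \in S_+$ has $P(\chi) \ge 1/2$.
\end{itemize}

\paragraph{Preventing cancellation.}
Let $m \triangleq n^4$. There are $w_1,\dots,w_m \in H$ such that
$|\frac1m\sum_i \chi(w_i)| \le 1/n$ for every non-trivial character $\chi$.
Indeed, by Hoeffding's inequality and a union bound, uniformly random points fail
with probability at most $2^{3dn}\cdot4\ee^{-n^2/4}<1$.

Let $K \triangleq k+d+1$. For $l \in [K]$, form the filter with entries
$(w_i,\sigma_{l,i})$, where the $\sigma_{l,i}$ are independent uniform signs. Our
test consists of these $K$ filters, the $\binom k2$ filters $\nu_{ij}$, and the
filter with the single entry $(x_0,1)$. It has $L$ filters. By \eqref{eq:sparse},
its value on $F$ is within $\eta n^{15L}$ of
\[
V \triangleq \sum_{i_1,\dots,i_K} \sigma_{1,i_1}\cdots\sigma_{K,i_K}\,
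Q(w_{i_1}+\dots+w_{i_K}),
\qquad
Q \triangleq \sum_{\chi \in S} c_\chi P(\chi)\,\chi .
\]
If there is no $k$-clique, then $|V| \le n^{O_L(1)}2^{-n^3}$.

Suppose instead that some $\chi \in S_+$ has $P(\chi) \ge 1/2$. Let $\chi_*$
maximize $|c_\chi P(\chi)|$ over $S$, and let $\mu_* \ge \mu/2$ be the maximum.
Average $Q\,\overline{\chi_*}$ over all the points $w_{i_1}+\dots+w_{i_K}$. The
term $\chi_*$ contributes $\mu_*$ in modulus, and the other terms contribute at
most $4s\mu_* n^{-K} \le \mu_*/2$ in total. Hence $|Q| \ge \mu/4$ at one of these
points. By Lemma~\ref{lem:signs}, $|V| \ge \mu/4$ with probability at least
$2^{-K}$.

\paragraph{The circuit.}
We have $\eta n^{15L} = o(\mu)$ by the definition of $\mu$, and
$n^{O_L(1)}2^{-n^3} = o(\mu)$ by \eqref{eq:gap}. The second estimate also covers
the rounding and the error of the query. We accept if the returned value has
modulus above $\mu/8$. A graph without a $k$-clique is never accepted. A graph
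with one is accepted with probability at least $2^{-k-1-K}$, on an event that does
not depend on the errors of the queries.

With $n^3$ independent trials, the failure probability is below $2^{-n^2}$. One
choice of the random data therefore works for all graphs on $[n]$. We hard-wire
the points of the filters, the signs, the acceptance level and, to $n^5$ bits, the
linear maps that give the coefficients of $\nu_{ij}$. The resulting circuit has
size $n^{a_0}$ for an absolute constant $a_0$. \qed

\subsection{Proof of Proposition~\ref{prop:local} (local expansions)}
\label{app:local}

We take $k$ arbitrary for now, with $L$ and $s$ as in
Proposition~\ref{prop:core}, and choose it at the end.

\paragraph{Periodization.}
Let $M$ be the power of two with $4r2^n \le M < 8r2^n$, so that
$4 \le M \le 2^{3n}$. For $x \in \ZZ^d$, put
$\tilde h(x) \triangleq h(u_0+2^{-n}x)$. Then $|\tilde h(x)| \le 1$ for
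$\|x\| \le LM$. Let $W$ be the window of Lemma~\ref{lem:window} for
$I=[-\frac1{16L},\frac1{16L}]$, $\delta=\frac1{32L}$ and $D=n^5$. Set
\[
\psi(x) \triangleq \prod_{i=1}^d W\Big(\frac{x_i}{4LM}\Big).
\]
Then $\psi(x) \ge 1-d2^{-n^4}$ for $\|x\| \le M/4$, and $\psi(x) \le 2^{-n^4}$ for
$M/2 \le \|x\| \le LM$. Define $F$ on $(\ZZ/M\ZZ)^d$ by
$F(x) \triangleq \psi(x)\tilde h(x)$ for $x \in [-M/2,M/2)^d$.

\paragraph{Simulating tests on $F$.}
Given an $L$-test on $(\ZZ/M\ZZ)^d$, lift its points to $[0,M)^d$. A sum $y$ of
$L$ lifted points lies in $[0,LM)^d$. For $j \in \{0,\dots,L\}^d$, all points
$y-Mj$ have norm at most $LM$, and exactly one lies in $[-M/2,M/2)^d$. Thus
\[
\Big|F(y) - \sum_{j} \psi(y-Mj)\,\tilde h(y-Mj)\Big| \le (L+1)^d\, 2^{-n^4}.
\]
Expand $\psi$ into $(2n^5+1)^d$ characters of $\ZZ^d$, with coefficients of
modulus at most $1$. A character evaluated at $y$ is a product of one factor per
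filter, and we absorb these factors into the coefficients of the filters. We then
scale all points by $2^{-n}$ and translate the first filter by $u_0-2^{-n}Mj$.

This writes the test on $F$ as a combination of $(L+1)^d(2n^5+1)^d$ local tests on
$h$, with coefficients of modulus at most $1$. Including the rounding and the
errors of the given circuit, the total error is at most
$n^{O_L(1)}2^{-n^4} \le 2^{-n^3}$.

\paragraph{Choice of $k$.}
If $\dist_s(F)>2^{-n^2}$, then Proposition~\ref{prop:core} and this simulation
give a circuit of size $n^{a'}$ for $k$-Clique, where $a'$ depends only on $a$ and
$d$. Choose $k \ge 2$ so that the clique hypothesis excludes such circuits for
large $n$. Then $F$ is within $2^{-n^2}$ of a combination of
$s \le n^{k+d+1}$ characters, whose coefficients have modulus at most $2$ by
orthogonality. For $\|x\| \le M/4$, we have
$|F(x)-\tilde h(x)| \le d2^{-n^4}$. Substituting $x=2^n(u-u_0)$ proves the claim,
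with $\kappa=k+d+1$. \qed

\subsection{Proof of Theorem~\ref{thm:risk} (the risk)}
\label{app:risk}

\paragraph{Proof that (c) $\Rightarrow$ (a) $\Rightarrow$ (b).}
In an instance of size $n$, all path sums lie in $X_{n^2}$. Use the expansion of
order $n^2$, with the frequencies reduced modulo $2^{n^2}$. The expectation of its
$j$-th exponential is one pass with
$z_e = p_e\,\zeta(\langle\xi_j,\phi_e\rangle)$, where $p_e$ is the transition
probability. The coefficients are at most exponential in a polynomial, so
polynomially many bits suffice. The second implication is trivial.

\paragraph{Proof that (b) $\Rightarrow$ (c).}
Choose an integer $c_1$ such that $|f| \le 2^{c_1n}$ on $B(0,2^{2n})$ for all $n$.
Let $h \triangleq 2^{-c_1n}f$, $u_0 \triangleq 0$ and $r \triangleq R_n$. Fix any
$L$ and consider a local $L$-test on $h$.

Split each filter into four filters with non-negative coefficients, using the
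positive and negative parts of its real and imaginary parts. This gives $4^L$
tests, and we discard those that contain a zero filter. In each remaining test,
normalize every filter to a probability vector, and round it to a probability
vector with entries in $\DD_{n^5}$. The result is an instance of $\risk$ on a
chain, of size $n^{16}$. Solving these instances yields the value of the test
with error $n^{O_L(1)}2^{-n^5} \le 2^{-n^4}$.

By (b), this takes a circuit of size $n^a$, with $a$ independent of $L$. We may
therefore take the $L$ that Proposition~\ref{prop:local} associates with $d$ and
$a$. It gives an expansion of $f$ on $X_n$ with $n^\kappa$ terms, coefficients at
most $2^{c_1n+1}$, and error at most $2^{c_1n+1-n^2} \le 2^{-n}$. For each of the
finitely many remaining $n$, interpolate $f$ on $X_n$ by a discrete Fourier
series and increase $c$. \qed

\subsection{Proof of Lemma~\ref{lem:link} (properties of the link)}
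\label{app:link}

The conjugate of a $\gamma$-strongly convex function has a $1/\gamma$-Lipschitz
derivative, and $g(u)$ is the maximizer in the definition of $\omega^*(u)$.
Comparing this maximizer with $q=0$ and with $q=1$ gives the two tail bounds.

By these bounds, $\sum_{\Y}g(s_{\Y}-\tau)$ is at most $1$ for
$\tau = \max_{\Y} s_{\Y}+C|\cY|$, and at least $1$ for
$\tau=\min_{\Y} s_{\Y}-4C$. A threshold exists between these values by continuity.

Finally, the Fenchel--Young inequality gives
$\sum_{\Y}q_{\Y}s_{\Y}-\Omega(\bm q) \le \Psi(\tau)$ for every distribution
$\bm q$ and every $\tau$. Equality holds when $\tau$ is a threshold and
$q_{\Y}=g(s_{\Y}-\tau)$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth} (the algorithm)}
\label{app:algo}

\paragraph{Proof that (a) $\Rightarrow$ (b).}
By strong convexity, the optimal $\bm q$ is a $1/\gamma$-Lipschitz function of the
vector of path scores, for the Euclidean norm. Since $|\cY| \le 2^n$, the
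derivative $\partial\lp/\partial\theta_e$ is $2^n/\gamma$-Lipschitz in $\theta_e$.
A finite difference with step $2^{-3n}$, using values with error $2^{-6n}$,
approximates it within $2^{-n}$.

\medskip
The rest of this section proves (c) $\Rightarrow$ (a). The case $|\cY|=1$ is
trivial, so we assume $|\cY| \ge 2$.

\paragraph{Listing the best paths.}
For an instance of size $n$, we use (c) at order $m \triangleq n^2$. Let
$\Delta \triangleq 2^{-m}$. By Lemma~\ref{lem:link}, the tail $T_{m,c}$ is not
empty, and its maximum satisfies $b \le 4C$. Hence $g(b+\Delta)>m^{-c}$, and so
$g(b) \ge m^{-c}/2$.

List the $R \triangleq 2m^c+1$ best paths, which takes polynomial time
\citep{eppstein}. There is a threshold $\tau^*$ with $|\tau^*| \le 2^{2n}$. If
every path is listed, put $\mathcal I \triangleq [-2^{2n},2^{2n}]$. Otherwise, let
$s_R$ be the lowest listed score and put
$\mathcal I \triangleq [s_R-b,\,2^{2n}]$. In both cases $\tau^* \in \mathcal I$,
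because $s_R-\tau^*>b$ would give the listed paths a total probability of at least
$Rg(b)>1$. For $\tau \in \mathcal I \cap \Delta\ZZ$, every unlisted path satisfies
\begin{equation}
s_{\Y}-\tau \in T_{m,c} \cap [-2^{3n},b].
\label{eq:range}
\end{equation}

\paragraph{Expanding $\omega^*$.}
Add $\delta \triangleq 2^{-4m^c}$ to every $\beta_j$. This changes the expansion
by at most $m^c2^{m^c}\delta\,2^{m+1} \le 2^{-m}$ on $T_{m,c}$, and ensures that
$|1-\ee^{-\beta_j\Delta}| \ge \delta\Delta/2$. Let $u$ lie in the set
\eqref{eq:range}. As $g$ is monotone with values in $[0,1]$, the integral
$\int_u^b g$ is within $\Delta$ of its right Riemann sum of step $\Delta$.
Substituting the expansion of $g$ and summing the geometric series, we get
\begin{equation}
\Big|\omega^*(u) - \omega^*(b)
+ \Delta\sum_{j=1}^{m^c} a_j\,
\frac{1-\ee^{\beta_j(u-b)}}{1-\ee^{-\beta_j\Delta}}\Big| \le 2^{4n-m}.
\label{eq:conj}
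\end{equation}
So $\omega^*$ has an expansion with $m^c+1$ terms, one of which has exponent zero.
Its coefficients have modulus at most $2^{\poly(n)}$.

\paragraph{Summing over the unlisted paths.}
Take the product of the DAG with the prefix tree of the listed paths, with one
extra state for having left the tree. This gives a DAG of polynomial size whose
paths are exactly the unlisted ones. Let $v_i$ be the best score from the start to
node $i$ in this DAG. Replace the weight $\theta_e$ of each edge from $j$ to $i$
by $\theta'_e \triangleq \theta_e+v_j-v_i \le 0$. Then
\[
\sum_{\Y\ \text{unlisted}} \ee^{\beta(s_{\Y}-\tau-b)}
= \ee^{\beta(v_{\mathrm{end}}-\tau-b)}
\sum_{\Y\ \text{unlisted}}\ \prod_{e\in\Y}\ee^{\beta\theta'_e}.
\]
For $\mathrm{Re}\,\beta \ge 0$ and $\tau \in \mathcal I$, every exponential on the
right has modulus at most $1$. The sum on the right is one pass, and does not
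depend on $\tau$. We use \eqref{eq:conj} for the unlisted paths and evaluate
$\omega^*$ directly for the listed ones. This computes $\Psi$ on
$\mathcal I \cap \Delta\ZZ$ with error at most $2^{6n-m}$.

\paragraph{Searching for the threshold.}
Consider the grid of step $2^{-3n}$ in $\mathcal I$ that starts at its left
endpoint. It has at most $2^{6n}$ points. Bisection finds a grid point whose
computed value is no larger than those of its neighbors. By convexity, this point
minimizes $\Psi$ over the grid up to $2^{6n}\cdot2\cdot2^{6n-m}$. Since $\Psi$ is
$2^n$-Lipschitz, the minimum over the grid is within $2^{-2n}$ of
$\Psi(\tau^*)=\lp(\btheta)$. As $m=n^2$, the total error is below $2^{-n}$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth} (the converse)}
\label{app:converse}

We prove (b) $\Rightarrow$ (c). The gradient gives access only to normalized,
unweighted sums. We remove these two restrictions in turn, apply
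Proposition~\ref{prop:local} on many intervals, and glue the results.

\paragraph{Pinning the threshold.}
We claim that circuits of size $\poly(N)$ compute
$\Sigma \triangleq \sum_{\Y}g(s_{\Y})$ within $2^{-N}$, on all instances of size
$N$ with $\Sigma \le 1/4$.

The link is Lipschitz and takes all values in $(0,1/4)$. So there is a point
$u_\circ$ where it is differentiable, with $g'(u_\circ)>0$ and
$q_\circ \triangleq g(u_\circ) \in (0,1/4)$. Add two edges from start to end, with
weights $u_\circ$ and $t$. Let $\tau(t)$ be a threshold of the new instance, and
let $\pi(t) \triangleq g(u_\circ-\tau(t))$ be the probability of the first new
edge. The probabilities of both new edges are entries of the gradient. They are
$1/\gamma$-Lipschitz in $t$ and in $u_\circ$, so rounding $u_\circ$ to $4N$ bits
changes them by only $O(2^{-4N})$.

Fix integers $t_-$ and $t_+$ with $g(t_-)<1/2$ and $g(t_+)>1-q_\circ$. The number
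$\Sigma+q_\circ+g(t)$ is below $1$ at $t_-$ and above $1$ at $t_+$. Hence
$\tau(t_-)<0<\tau(t_+)$, and $\pi(t_-) \ge q_\circ \ge \pi(t_+)$. Bisection with
$O(N)$ gradient evaluations finds a $t$ with $|\pi(t)-q_\circ| = O(2^{-3N})$.
Since $g$ is monotone and $g'(u_\circ)>0$, this forces $|\tau(t)| = O(2^{-3N})$.

The total probability of the original paths is $\sum_{\Y}g(s_{\Y}-\tau(t))$, which
is then within $O(2^{-2N})$ of $\Sigma$. It equals one minus the probabilities of
the two new edges, and the claim follows.

\paragraph{Evaluating tests with few paths.}
Fix any $L$, and choose $b_+$ with $g(b_+)=n^{-20L-1}$. Note that $b_+ \le 4C$.
Consider an $L$-test on $g$ with points in $\DD_{3n}$, all of whose sums are at
most $b_+$. Write each coefficient as a sum of at most $4n^4$ terms
$\ii^{p}2^{l}$, with $p \in \ZZ/4\ZZ$ and $|l| \le n^4$. Each filter becomes a
list of at most $n^{20}$ entries $(x,\ii^p2^l)$.

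Build a trellis with $L$ steps whose state records the running sums of $p$ and of
$l$. At step $j$, each entry of the $j$-th filter gives an edge of weight $x$ out
of each state. The trellis has at most $n^{25}$ edges and at most $n^{20L}$ paths.
For a final state $(p,l)$, let $\Sigma_{p,l}$ be the sum of $g(s_{\Y})$ over the
paths that end there. The test has value
\[
\sum_{p,l}\ii^p\,2^l\,\Sigma_{p,l},
\qquad\text{where}\quad |l| \le Ln^4
\quad\text{and}\quad \Sigma_{p,l} \le n^{20L}g(b_+) \le 1/4 .
\]
The previous claim, with $N=n^{25}$, computes this value within $2^{-n^4}$. The
circuit has size $n^a$, with $a$ independent of $L$.

From now on, $L$ and $\kappa$ are the constants that Proposition~\ref{prop:local}
associates with $d=1$ and this $a$. That proposition applies to $g$ for all $u_0$
and $r$ in its range such that $u_0+8Lr \le b_+$.

\paragraph{Covering the tail.}
Let $c \ge 20L+2$. For $u \in T_{n,c}$, put $v \triangleq b_+-u$. The Lipschitz
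bound on $g$ gives $v \ge \gamma(n^{-20L-1}-n^{-20L-2})$. Hence
\[
v_0 \le v \le 2^{n+1}, \qquad\text{where } v_0 \triangleq n^{-20L-2}.
\]
Let $\rho \triangleq 1/(24L)$ and $v_j \triangleq (1+\rho)^jv_0$. Let $J=O(n)$ be
the least index with $v_J \ge 2^{n+1}$. For $-1 \le j<J$, consider the interval
$U_j$ of those $u$ for which $v \in [v_j,v_{j+2}]$. Its length lies between
$2\rho v_j \ge 2^{-n}$ and $r \triangleq 3\rho v_j$. Any
$u_0 \in U_j \cap 2^{-n}\ZZ$ satisfies $U_j \subseteq B(u_0,r)$ and
$u_0+8Lr \le b_+$.

We thus obtain a trigonometric sum $p_j$ that is within $2^{1-n^2}$ of $g$ on
$U_j \cap 2^{-n}\ZZ$. It has $n^\kappa$ terms, and $|p_j| \le 2n^\kappa$ on all of
$\RR$.

\paragraph{Gluing.}
Let $z$ be the midpoint of $\ee^{-1-\rho}$ and $\ee^{-1}$. For $v \ge 0$, define
\[
S_j(v) \triangleq \PP\big[\mathrm{Binomial}(n^2,\ee^{-v/v_j}) \ge zn^2\big],
\qquad \varphi_j \triangleq S_{j+1}-S_j \ge 0 .
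\]
By Hoeffding's inequality, there is an $\varepsilon \le \ee^{-c_2n^2}$, with
$c_2>0$ depending only on $\rho$, such that $S_j \ge 1-\varepsilon$ on $[0,v_j]$
and $S_j \le \varepsilon$ on $[v_{j+1},\infty)$. Hence
$\varphi_j \le \varepsilon$ outside $[v_j,v_{j+2}]$. Moreover,
$\sum_{j=-1}^{J-1}\varphi_j = S_J-S_{-1}$ lies in $[1-2\varepsilon,1]$ on
$[v_0,v_J]$. For $u \in T_{n,c}$, it follows that
\[
\Big|g(u)-\sum_{j=-1}^{J-1}\varphi_j(b_+-u)\,p_j(u)\Big|
\le 2^{1-n^2}+(J+1)(2n^\kappa+1)\varepsilon+2\varepsilon \le 2^{-n}.
\]
Each $S_j$ is a polynomial of degree at most $n^2$ in $\ee^{(u-b_+)/v_j}$, with
coefficients at most $3^{n^2}$ in absolute value. The approximant is therefore a
sum of $O(n^{\kappa+3})$ terms $\alpha\,\ee^{\beta(u-b_+)}$, with
$\mathrm{Re}\,\beta \ge 0$, $|\beta| \le 2^{2n}$ and $|\alpha| \le 2\cdot3^{n^2}$.

Replacing the base point $b_+$ by $b=\max T_{n,c} \le b_+$ multiplies each
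coefficient by a number of modulus at most $1$. So (c) holds for all large $n$
once $c$ is large, and it remains true when $c$ increases further. The finitely
many other values of $n$ are handled by interpolation, as in \S\ref{app:risk}.
\qed

\section{Verification of the examples}
\label{app:examples}

In each row of Table~\ref{tab:examples}, the conjugate $\omega^*$ is either
elementary, piecewise quadratic, or obtained by integrating the expansion given
below term by term. All these regularizers are thus admissible.

\subsection{Tractable examples}

\paragraph{Analytic costs.}
Put $z \triangleq \sin(u/2n)$, so that $|z| \le 1/2$ for $|u| \le n$. The function
$z \mapsto f(2n\arcsin z)$ is holomorphic and polynomially bounded in a
neighborhood of $[-1/2,1/2]$ whose width is of order $1/n$. By Bernstein's theorem
\citep[Theorem~8.2]{trefethen}, its Chebyshev truncation of degree $D$ has error
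at most $n^{O(1)}\ee^{-c_3D/n}$, for some $c_3>0$. Taking $D=O(n^2)$ gives error
$2^{-n}$ and monomial coefficients of size $2^{O(n^2)}$. Expanding the powers of
the sine yields condition (c) of Theorem~\ref{thm:risk}.

\paragraph{Shannon and lacunary softmax.}
The Shannon link is a single exponential. For the lacunary link, let
$w(u) \triangleq \sum_{j\ge1}4^{-j}\cos(3^ju)$. Then $|w| \le 1/3$ and
$|w'| \le 3$, so $\ee^u(1+w/10)$ is increasing, and Lipschitz below the cap.
Keeping $n$ terms of $w$ gives $2n+1$ exponentials and an error below $4^{-n}$ on
the tail. The derivative $w'(u) = -\sum_j(3/4)^j\sin(3^ju)$ is nowhere
differentiable, by the theorem of \citet{hardy} on series
$\sum_j a^j\sin(b^ju)$ with $0<a<1$ and $ab \ge 1$.

\paragraph{Tsallis, $0<\alpha<1$.}
Here $\omega(q)=-q^\alpha/\alpha$. \citet{beylkin} show that, for fixed $p>0$, the
function $x^{-p}$ is approximated on $[\delta,1]$, with relative error
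$\varepsilon$, by a positive combination of
$O(\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta})$ exponentials
$\ee^{-tx}$. The rates $t>0$ are at most polynomial in $1/(\varepsilon\delta)$.
Apply this with $p=1/(1-\alpha)$, $x=-2^{-n}u$ and $\varepsilon=\delta=2^{-n}$.
This gives $O(n^2)$ terms. Evaluating at $u=b$ and using positivity shows that the
coefficients $a_j$ are at most $2$.

\paragraph{Flat threshold.}
The function equal to $\ee^{-1/u}$ for $u>0$ and to $0$ otherwise is Gevrey of
order two: on compact sets, its $j$-th derivative is at most $C_1^{j+1}(j!)^2$.
This class is preserved by composition with analytic maps
\citep[Chapter~1]{rodino}. Put $z \triangleq \ee^{u-1} = (1+\cos t)/2$ for
$u \le 1$. The link vanishes for $z \le 1/\ee$, so it becomes an even periodic
function of $t$ that is Gevrey of order two. Integration by parts bounds its
$j$-th Fourier coefficient by $O(\ee^{-c_4\sqrt j})$, for some $c_4>0$. Truncation
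gives a polynomial in $\ee^{u-1}$ with degree $O(n^2)$, coefficients of size
$2^{O(n^2)}$, and error $2^{-n}$ on $(-\infty,1]$.

For sparsity, suppose that a path scores at least $1$ below the best one and has
positive probability. Then $s_{\Y}-\tau>0$, so the best path has probability $1$,
a contradiction.

\subsection{Intractable examples}

\begin{lemma}[Kinks require many exponentials]
\label{lem:kink}
Let $R \ge 2$, $\delta>0$, and let $\ell$ be an affine function. Suppose that, on
the points $u_0+j\delta$ with $|j| \le 2R$, a function $h$ is within
$\varepsilon$ of a combination of $R-2$ exponentials. Suppose also that
$|h-\ell| \le 2$ on these points, and that $h=\ell$ on those with $j \le 0$. Then
\[
|(h-\ell)(u_0+\delta)|^2 \le 8R^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Consider the $2R\times2R$ matrix with entries $(h-\ell)(u_0+(i-j+1)\delta)$. It is
triangular, with determinant $((h-\ell)(u_0+\delta))^{2R}$. All its singular
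values are at most $4R$. It is entrywise within $\varepsilon$ of a matrix of rank
at most $R$, so $R$ of them are at most $2R\varepsilon$. The determinant thus has
modulus at most $(8R^2\varepsilon)^R$.
\end{proof}

Suppose that condition (c) of the relevant theorem holds. Take $R=n^c+2$,
$\varepsilon=2^{-n}$, $m=\lfloor\sqrt n\rfloor$ and $\delta=2^{-m}$.
\begin{itemize}[topsep=3pt,itemsep=1pt]
\item For the hinge, the indicator of $u>0$, and the Tsallis links with
$1<\alpha\le2$, for which $\omega(q)=q^\alpha/\alpha$, take $u_0=0$ and $\ell=0$.
\item For the interpolated softmax, take $u_0=-m$, and let $\ell$ be the affine
piece of $g$ to the left of $u_0$. Then $(g-\ell)(u_0+\delta)=2^{-2m-1}$.
\end{itemize}
For large $n$, the points $u_0+j\delta$ lie in $X_n$ in the case of a cost, and in
$T_{n,c}$ in the case of a link. In every case
$|(h-\ell)(u_0+\delta)| \ge 2^{-O(\sqrt n)}$, whereas Lemma~\ref{lem:kink} bounds
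this quantity by $n^{O(1)}2^{-n/2}$. Condition (c) therefore fails.

\end{document}
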